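# Small Linear Programs for Constrained $L^q$ Approximation by Polynomials

Claude

*Autonomous unpublished manuscript*

Gehner [8] brought Chebyshev and $L^1$ approximation, with bounds on the approximating function and its derivatives, under one optimization problem. He proposed that best approximations be computed by solving the resulting programs. These programs involve a continuum of points, either in the constraints or in the norm, so one must ask how large a finite linear program has to be to replace them with accuracy $\varepsilon$.

General sampling theorems, such as those of [4], use a number of points that is a power of $1/\varepsilon$. Auxiliary variables can do much better. For the $L^2$ norm on polynomials of degree $n$, the construction of Ben-Tal and Nemirovski [2] needs only $O(n\log(1/\varepsilon))$ inequalities. For inequality constraints on $N$ equally spaced points, Bogomolov, Fiorini, Maksimenko and Pashkovich [3] obtained $O(\log N)^{\lfloor n/2\rfloor}$ inequalities, a bound exponential in the degree. Polynomial inequalities on an interval have exact semidefinite descriptions [11, 12], and the $L^1$ norm has been treated by a hierarchy of semidefinite relaxations [7]. However, semidefinite programs cannot in general be replaced by small linear ones [5]. We know of no published linear formulation of size polynomial in $n$ and $\log(1/\varepsilon)$ for the $L^q$ norm when $q$ is not an even integer.

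We prove that such formulations exist for every $q$. On real polynomials of degree at most $n$ on an interval, each $L^q$ norm, $1\le q\le\infty$, is given within a factor $1+\varepsilon$ by a linear program with
$$(n+\log(1/\varepsilon))^C$$
inequalities, where $C$ is an absolute constant, independent even of $q$. A similar bound holds for $\int\varphi(p(t))\,dt$, for any convex piecewise polynomial $\varphi$ and bounded $p$. The discrete $L^1$ norm on $N$ equally spaced points is given *exactly* by $(n+\log N)^C$ inequalities. These are existence theorems: $C$ is large, and we do not give a polynomial-time procedure for writing the programs down.

Section 1 states the general theorem from which these results follow, and Sections 2–4 prove it. Section 5 applies it to discrete $L^1$ approximation and Section 6 to convex integrands and $L^q$ norms. Section 7 treats constrained problems with polynomial data that satisfy an interior point condition.

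## 1. Introduction and Preliminaries

Let $\Pi_n$ be the space of real polynomials of degree at most $n$, and let $\|\cdot\|_q$ be the norm of $L^q[0,1]$. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, and $C$ denotes absolute constants. The problem we have in view is

$$\underset{p\in\Pi_n}{\text{minimize}}\ \|f-p\|_q$$

s.t.

$$\begin{aligned}&\text{(a)}\quad l_i(t)\le p^{(j_i)}(t)\le u_i(t),\quad\text{all }t\in[0,1],\ i=1,\dots,m,\\&\text{(b)}\quad m'\text{ linear equations or inequalities in the coefficients of }p,\end{aligned}\tag{P}$$

where $f,l_i,u_i\in\Pi_n$. The conditions (b) can prescribe interpolation, or confine $p$ to a subspace such as the polynomials of lower degree.

A polyhedron has *size* at most $r$ if it is an affine image of a set defined by $r$ linear inequalities and any number of linear equations. This is the notion of extension complexity [14]. A convex function has size at most $r$ if its epigraph does. Sizes at most add when one forms intersections, sums or maxima, and they do not increase under affine substitutions. The gauge of a polytope of size $r$ with the origin in its interior has size at most $r+1$.

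We shall use Markov's inequality: on an interval of length $w$, every $p\in\Pi_n$ satisfies $\max|p'|\le(2n^2/w)\max|p|$.

Let $H$ be a positive integer and $k\ge2$. An *elementary integrand* is a function $\varphi\in C^1(\mathbb R)$ such that

(i) $\varphi$ is affine on $(-\infty,0]$ and on $[H,\infty)$;

(ii) on $[0,H]$, $\varphi$ is a polynomial of degree at most $k$ with $1\le\varphi''\le2$.

We call $0$ and $H$ the *knots*, and put
$$D(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\ge0.$$
Let $W$ be the finite set of sequences
$$\xi(t)=\min\{H,\max\{0,r(t)\}\},\qquad t=0,\dots,N-1,\tag{1}$$
where $r\in\Pi_n$ has integer coefficients. Each $p\in\Pi_n$ defines a function on $W$,
$$S_p(\xi)=\sum_{t=0}^{N-1}D(p(t),\xi(t)).$$
We write $\operatorname{cone}\mathcal G$ for the set of nonnegative linear combinations of members of $\mathcal G$.

**THEOREM 1.** *Let $\varphi$ be an elementary integrand, and let $N,H\le2^L$ with $L\ge2$. Suppose $\mathcal G_0$ is a finite set of nonnegative functions on $\{0,\dots,H\}$ such that $D(x,\cdot)\in\operatorname{cone}\mathcal G_0$ for every real $x$. Then there is a set $\mathcal G$ of at most $k|\mathcal G_0|(nL)^C$ nonnegative functions on $W$ such that $S_p\in\operatorname{cone}\mathcal G$ for every $p\in\Pi_n$.*

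A linear program is obtained from Theorem 1 by the argument of Yannakakis [14]. Put $F(p)=\sum_t\varphi(p(t))$. The function $Y_\xi(p)=F(p)-S_p(\xi)$ is affine in $p$. Hence
$$\widetilde F(p)=\min\Big\{\tau:\ \tau-Y_\xi(p)=\lambda_0+\sum_{g\in\mathcal G}\lambda_gg(\xi)\ \text{ for all }\xi\in W,\quad\lambda\ge0\Big\}\tag{2}$$
has size at most $|\mathcal G|+1$. At most $n+|\mathcal G|+3$ of its equations are independent. The value $\tau=F(p)$ is feasible, and every feasible $\tau$ is at least $\max_\xi Y_\xi(p)$. Therefore
$$F(p)-\min_{\xi\in W}S_p(\xi)\le\widetilde F(p)\le F(p).\tag{3}$$

The plan for Theorem 1 is to subdivide the grid until $p$ is nearly constant on each piece. There are few pieces, but their positions depend on $p$, and there are too many possible positions for $\mathcal G$ to provide for each. We therefore identify a position only by a short string of remainders. This creates terms at wrong positions, and these are absorbed by larger terms belonging to coarser pieces.

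The idea of treating distant pieces alike and absorbing the resulting error occurs in the work of Shitov [13] and of Kwan, Sauermann and Zhao [10] on low-dimensional polytopes. Identification by remainders is the standard fingerprinting method [9].

## 2. Separation of Dyadic Cells

Let the grid be $\{0,\dots,2^\ell-1\}$ with $\ell\le L$, and put $w_s=2^{\ell-s}$. A *cell of depth* $s$ is a subset $I=\{c_I,\dots,c_I+w_s-1\}$ of the grid with $c_I$ a multiple of $w_s$. We write $s(I)=s$, and we let $\|f\|_I$ be the maximum of $|f|$ on the real interval $[c_I,c_I+w_s]$.

Given a modulus $R$ and a depth $\sigma\le s(I)$, let
$$\rho_\sigma(I)=\lfloor c_I/w_\sigma\rfloor\bmod R.$$
A *test of depth* $\sigma$ is a condition on the value of $\rho_\sigma$. A *sieve* is a set of tests with a common modulus. We say that $R$ *separates* a family $\mathcal T$ of cells if, for each $\sigma$, distinct cells of depth $\sigma$ that contain members of $\mathcal T$ have distinct values of $\rho_\sigma$.

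**LEMMA 1.** *Let $\Gamma\ge nL$. There is a list of at most $\Gamma^C$ sieves, depending only on $n,L,\ell,\Gamma$, with the following property. Suppose $\mathcal T$ is a family of at most $\Gamma$ cells, separated by some $R\le\Gamma$, and let $f\in\Pi_n$ and $I\in\mathcal T$. Then the list contains a sieve with modulus $R$ such that*

(i) *its tests have depth at most $s(I)$, and $I$ passes them all;*

(ii) *every $Q\in\mathcal T$ with $s(Q)\le s(I)$ and $\|f\|_Q<\|f\|_I/e$ fails one of its tests of depth at most $s(Q)$.*

*Proof.* We may assume that $f$ is monic and $s=s(I)>0$. Call the cells in (ii) *low*. They are disjoint from $I$.

*Step 1. An inequality for low cells.* Summing over the complex zeros $\zeta$ of $f$, define
$$u_x(\sigma)=\sum_\zeta\log(|x-\zeta|+w_\sigma),\qquad\mu_x(\sigma)=\sum_\zeta\frac{w_\sigma}{|x-\zeta|+w_\sigma}.$$
The function $\mu_x$ is nonincreasing. Since $v/2\le-\log(1-v/2)\le v$ on $[0,1]$,
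$$\tfrac12\mu_x(\sigma)\le u_x(\sigma)-u_x(\sigma+1)\le\mu_x(\sigma).\tag{4}$$
If $Q$ has depth $\sigma$ and $x=c_Q$, then
$$u_x(\sigma)-9\mu_x(\sigma)\le\log\|f\|_Q\le u_x(\sigma).\tag{5}$$
The upper bound is clear. For the lower bound, put $w=w_\sigma$ and $d=|x-\zeta|$, and average $\log|t-\zeta|$ over $[x,x+w]$. If $d\ge2w$, the average is at least $\log(d-w)\ge\log(d+w)-6w/(d+w)$. If $d<2w$, it is at least $\log(w/2)-1\ge\log(d+w)-3$, while $w/(d+w)>1/3$.

From now on let $x=c_I$, and put
$$\mu(\sigma)=\mu_x(\sigma)+1/L,\qquad T(y)=1+\sum_{\sigma=y}^{s-1}\mu(\sigma).$$
By (4) and (5), $\log\|f\|_I-1\le u_x(y)-T(y)/2$.

Let $Q$ be low, with $x'=c_Q$ and $\lambda=s(Q)$, and suppose $x,x'$ lie in one cell of depth $y$. Then $y<\lambda$. Since $|x-x'|<w_y$, we have $\mu_{x'}(y)\le2\mu(y)$ and $u_x(y)-u_{x'}(y)\le\mu_{x'}(y)$. Using (4) and (5) at $x'$, we get
$$T(y)/2<\mu_{x'}(y)+\sum_{\sigma=y}^{\lambda-1}\mu_{x'}(\sigma)+9\mu_{x'}(\lambda),$$
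and therefore
$$T(y)<22\sum_{\sigma=y}^{\lambda-1}\mu_{x'}(\sigma).\tag{6}$$

*Step 2. The depths of the tests.* Start from $y_0=0$ and set
$$a_i=\lceil\log_2\mu(y_i)\rceil,\qquad\tau_i=\lfloor\log_2T(y_i)\rfloor,$$
$$g_i=\max\{1,2^{\tau_i-a_i-7}\},\qquad y_{i+1}=\min\{s,y_i+g_i\}.$$
Stop when $y_h=s$, and put $a_{h+1}=a_h$. We always have $g_i\mu(y_i)>T(y_i)/512$. If $g_i>1$, we also have $g_i\mu(y_i)\le T(y_i)/128$.

At every step but the last, either $\mu(y_{i+1})\le\mu(y_i)/2$, or
$$T(y_{i+1})\le T(y_i)-g_i\mu(y_i)/2\le(1-2^{-10})T(y_i).$$
Since $1/L\le\mu\le n+1$ and $1\le T\le nL+2$, it follows that $h=O(\log\Gamma)$.

The depths $y_i$ are determined by $s$ and the monotone integer sequences $(a_i)$ and $(\tau_i)$. The lengths and ranges of these sequences are $O(\log\Gamma)$, so there are at most $\Gamma^C$ possibilities.

*Step 3. The cells to be rejected.* Let $Q$ be low, and let $i$ be the largest index such that $x$ and $x'$ lie in one cell of depth $y_i$. We assign to $Q$ a cell containing it, called its *target*.

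If $g_i=1$, the target is the cell of depth $y_{i+1}$ containing $Q$, and we say it has type $(i,i+1)$. There is only one such cell for this $i$.

If $g_i>1$, the terms with $y_i\le\sigma<y_{i+1}$ contribute at most $44g_i\mu(y_i)<T(y_i)/2$ to the right side of (6), taken with $y=y_i$. Hence $\lambda>y_{i+1}$, and
$$\sum_{\sigma=y_{i+1}}^{\lambda-1}\mu_{x'}(\sigma)>\frac{T(y_i)}{44}>\frac1{44}\sum_{\sigma=y_{i+1}}^{\lambda-1}\mu(\sigma).$$
So $\mu_{x'}(\sigma)>\mu(\sigma)/44$ for some $\sigma$ in this range. Choose $j>i$ with $y_j\le\sigma<y_{j+1}$. By monotonicity,
$$\mu_{x'}(y_j)>\mu(y_{j+1})/44.\tag{7}$$
The target is the cell of depth $y_j$ containing $Q$, and it has type $(i,j)$.

Suppose there are $v$ targets of this type, and choose in each a point $x'$ satisfying (7). Put $w=w_{y_j}$ and $\bar w=w_{y_i}$. For every zero $\zeta$,
$$\sum_{x'}\frac{w}{|x'-\zeta|+w}\le12\sqrt v\,\frac{\bar w}{|x-\zeta|+\bar w}.$$
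Indeed, the points lie in distinct cells of length $w$, so the left side is at most $1+2\sum_{r\le v}1/r\le4\sqrt v$. This suffices when $|x-\zeta|\le2\bar w$. Otherwise $|x'-\zeta|\ge(|x-\zeta|+\bar w)/3$, and we use $vw\le\bar w$.

Summing over $\zeta$ and using (7) gives $\sqrt v\le528\,\mu(y_i)/\mu(y_{j+1})$. Thus, in both cases, the number of targets of type $(i,j)$ is at most $C_1\,4^{a_i-a_{j+1}}$, where $C_1=1056^2$.

Put $\beta_l=1+2(a_{l-1}-a_{l+1})$ for $1\le l\le h$. Then $\sum\beta_l=O(\log\Gamma)$. For a target $V$ of type $(i,j)$, put
$$\beta(V)=\beta_{i+1}+\dots+\beta_j\ge(j-i)+2(a_i-a_{j+1}).$$
It follows that
$$\sum_V2^{-\beta(V)}\le C_1h.\tag{8}$$

*Step 4. The tests.* We use the powering construction of [1]. Let $\mathbb F$ be a field of characteristic two with $\Gamma^{C_2}\le|\mathbb F|<2\Gamma^{C_2}$, where $C_2$ is a sufficiently large absolute constant. Identify the residues modulo $R$ with distinct elements of $\mathbb F$. For $\alpha,\gamma\in\mathbb F$, the *bits* of a cell at depth $y_l$ are
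$$\operatorname{Tr}\big(\gamma\,\alpha^{\,l+hv}\rho_{y_l}\big),\qquad v=0,1,2,\dots,$$
where Tr is the trace to the field of two elements.

Choose $\alpha,\gamma$ independently and uniformly. If $e_1,\dots,e_r$ are distinct exponents and $d_1,\dots,d_r$ are nonzero field elements, averaging additive characters over $\gamma$ gives
$$\Pr\big[\operatorname{Tr}(\gamma\alpha^{e_i}d_i)=0\text{ for all }i\big]=2^{-r}\sum_{A\subset\{1,\dots,r\}}\Pr\Big[\sum_{i\in A}d_i\alpha^{e_i}=0\Big]\le2^{-r}+\frac{\max e_i}{|\mathbb F|}.\tag{9}$$

Because $R$ separates $\mathcal T$, a target $V$ of type $(i,j)$ has residues different from those of $I$ at each of the depths $y_{i+1},\dots,y_j$. Compare $V$ with $I$ in the first $\beta_l$ bits at each of these depths $y_l$, and in $v$ further bits at depth $y_j$. Let $v(V)$ be the least $v$ for which a difference appears, with $v(V)=\infty$ if there is none.

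Put $v_0=2C_1h+2$. There are at most $\Gamma$ targets, and for $v\le v_0$ the exponents used are $O(\log^2\Gamma)$. By (8) and (9), the expectation of $\sum_V\min\{v(V),v_0\}$ is at most $2C_1h+1<v_0$. Hence $\sum_Vv(V)<v_0$ for some $\alpha,\gamma$.

Fix such a pair. At depth $y_l$, require agreement with $I$ in the first $\beta_l+\sum_{s(V)=y_l}v(V)$ bits. This sieve accepts $I$ and rejects every target, so it satisfies (i) and (ii).

The sieve is determined by $R,\alpha,\gamma$, the depths, the number of bits used at each depth, and the values of these bits. Only $O(\log\Gamma)$ bits are used in all, so there are at most $\Gamma^C$ such sieves. Q.E.D.

## 3. Local Inequalities

We now define the set $\mathcal G$ of Theorem 1. Put
$$\kappa=2n+1,\quad\eta=\frac1{200n\kappa},\quad\Theta=1300\kappa^2,\quad\nu=\frac{6n^2}\eta,\quad\theta=\frac1{6\nu L^2\Theta^2}.$$
Let $b$ be the least integer with $2^b\ge2n^2/(\eta\theta)$. Let $\Gamma$ be the $j$th prime, where $j=L^2(1+\nu L2^b)^2+1$. Both $2^b$ and $\Gamma$ are at most $(nL)^C$.

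Writing $N$ in base $2^b$ divides the grid into at most $2^bL$ blocks whose lengths are powers of $2^b$. The function $S_p$ is additive over the blocks, and integer translations preserve the class of polynomials in (1). We may therefore assume that $N=2^\ell$ with $b\mid\ell$.

Let $Z$ consist of the two knots, the numbers $z=H(1-\eta)^j$ with $j\ge0$ and $z\ge1/(64\kappa)$, and the corresponding numbers $H-z$. Let $\Omega_s$ be the set of *pairs* $(\xi,U)$, where $\xi\in W$ and $U$ is a cell of depth $s$. With $w=w_s$ and $z\in Z$, define on $\Omega_s$
$$B_z=\sum_{t\in U}D(z,\xi(t)),\qquad M_z=\sum_{t\in U}|\varphi'(\xi(t))-\varphi'(z)|,\qquad M=\min\{M_0,M_H\},$$
$$\Lambda_{z,j}=\sum_{u=0}^{w-1}T_j(2u/w-1)\,[\varphi'(\xi(c_U+u))-\varphi'(z)],\qquad0\le j\le n,$$
where $T_j$ is the Chebyshev polynomial. Since $1\le\varphi''\le2$ on $[0,H]$ and $\xi$ takes integer values,
$$M_z^2\le8wB_z,\qquad M_0+M_H\ge Hw,\qquad M_a\le4B_a\ \text{ for each knot }a.\tag{10}$$
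For $x>0$, let $x^*$ be the least integral power of two with $x^*\ge x$, and let $0^*=0$.

### Features

Enlarge the list of Lemma 1 as follows. Unite any two of its sieves with the same modulus, add at most two tests of the form $\rho_\sigma=\text{const}$, and delete the tests beyond any given depth.

The *features* of a pair $(\xi,U)$ are:

(a) for each sieve of the enlarged list with tests of depth at most $s$, whether $U$ passes it;

(b) the position of $U$ within the cell of depth $s-b$ containing it, if $s\ge b$;

(c) the quadruple $(M_0^*,M_H^*,B_0^*,B_H^*)$;

(d) for each knot $a$ and each $z\in Z$, whether $|\xi-z|\le|z-a|/2$ throughout $U$;

(e) the features (a)–(d) of the pairs $(\xi,U')$ with $U'\supset U$.

The nonzero entries in (c) lie between $1/2$ and $4H^2N$. Thus there are at most $(nL)^C$ features, each with at most $(nL)^C$ values.

An *atom* is a subset of $\Omega_s$ obtained by prescribing the values of at most 15 features.

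### Basic Functions

By Carathéodory's theorem, there are at most $nk+1$ nodes in $\{0,\dots,w-1\}$, with positive weights, that reproduce the sum over $\{0,\dots,w-1\}$ of every polynomial of degree at most $nk$. Fix such nodes for each depth.

The *basic functions* on $\Omega_s$ are the following, where $a$ is a knot and $z\in Z$:

(i) $1,\ \ M,\ \ B_z,\ \ M_z\pm\Lambda_{z,j},\ \ M_a-M$;

(ii) $M_a^*-M_a,\ \ 2M-M^*,\ \ B_a^*-B_a,\ \ 2B_a-B_a^*$;

(iii) the positive part of $B_z-|z-a|\big(M_z/(92n)+M/(1116n^2)\big)$;

(iv) $g(\xi(c_U+u))$, for $g\in\mathcal G_0$ and each node $u$;

(v) $M(\xi,U)-\sum_VM(\xi,V)$, where $V$ runs over the subcells of $U$ of a given depth.

All are nonnegative. For (v), this holds because $M$ is the minimum of two additive functions of the cell.

For $E\subset\Omega_s$ and a function $h$ on $\Omega_s$, put
$$\langle E,h\rangle(\xi)=\sum_{U:\,(\xi,U)\in E}h(\xi,U).$$
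Let $\mathcal G$ consist of the functions $\langle E,h\rangle$, at all depths, with $E$ an atom and $h$ basic. It does not depend on $p$, and it has at most $k|\mathcal G_0|(nL)^C$ members.

We write $h\succeq h'$ on a set of pairs if, on that set, $h-h'$ is a nonnegative combination of basic functions.

Now fix $p\in\Pi_n$ and a cell $Q$ of depth $s$. Define the numbers
$$A_z=\sum_{t\in Q}D(p(t),z),\qquad K_z=\|p-z\|_Q,\qquad K=K(Q)=\min\{K_0,K_H\}.$$
Note that $K(Q)\le K(Q')$ when $Q\subset Q'$. Define on $\Omega_s$ the function
$$S_Q(\xi,U)=\sum_{u=0}^{w-1}D\big(p(c_Q+u),\xi(c_U+u)\big).$$
From the definition of $D$,
$$S_Q=A_z+B_z-\sum_u\big(p(c_Q+u)-z\big)\big[\varphi'(\xi(c_U+u))-\varphi'(z)\big].\tag{11}$$
If $f\in\Pi_n$ is bounded by $\delta$ on $[0,w]$, the absolute values of its Chebyshev coefficients sum to at most $\kappa\delta$. Consequently
$$\pm\sum_uf(u)\big[\varphi'(\xi(c_U+u))-\varphi'(z)\big]\preceq\kappa\delta M_z.\tag{12}$$

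Call a pair *closed for* $Q$ if $A_a+B_a^*/2\ge2\kappa K_aM_a^*$ for at least one knot $a$, and *open for* $Q$ otherwise. For given $p$ and $Q$, this depends only on feature (c).

**LEMMA 2.** *Consider the pairs with a given value of feature* (c). *If they are closed for $Q$, then $S_Q\succeq KM$ on them. If they are open for $Q$, then on them*
$$\pm S_Q\preceq\Theta KM,\qquad M<64\kappa Kw,\qquad K>1/(32\kappa).$$

*Proof.* In the closed case, for the appropriate knot,
$$A_a+B_a\succeq A_a+B_a^*/2\succeq2\kappa K_aM_a^*\succeq2\kappa K_aM_a.$$
So (11) and (12) give $S_Q\succeq\kappa K_aM_a\succeq KM$.

In the open case, both knots satisfy
$$A_a+B_a^*<4\kappa K_aM_a^*\le8\kappa K_aM_a.$$
Hence $M_a>0$, and (10) gives $M_a<64\kappa K_aw$ and $K_a>1/(32\kappa)$. This proves the last two assertions. Also, by (11) and (12), $\pm S_Q\preceq5\kappa K_aM_a^*$ for both knots.

It remains to choose the knot. If $H\ge128\kappa K$, choose $a$ with $K_a=K$. Then $M_a<Hw/2$, so $M_a=M$ by (10). If $H<128\kappa K$, choose $a$ with $M_a^*=M^*$, and note that $K_a\le K+H\le129\kappa K$. In either case,
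$$\pm S_Q\preceq645\kappa^2KM^*\preceq\Theta KM.\qquad\text{Q.E.D.}$$

Call $Q$ *flat* if the oscillation of $p$ on $[c_Q,c_Q+w]$ is at most $\eta K(Q)$.

**LEMMA 3.** *Let $Q$ be flat and $w\ge2^b$. The pairs open for $Q$ are divided, by at most one feature of type* (d), *into two classes.*

(i) *On the first class, $S_Q\succeq KM/\Theta$.*

(ii) *On the second class, whose pairs we call quiet, $S_Q\succeq0$. Moreover, the values of $\xi$ on $U$ are at distance at least $K/4$ from both knots.*

*Proof.* We may assume that there are open pairs, so $K>1/(32\kappa)$. The definitions are symmetric under $x\mapsto H-x$, so we may assume $K=K_0$. Then $(1-\eta)K\le|p|\le K$ on the interval of $Q$.

Suppose first that $p<0$ there. Apply (11) with $z=0$, and apply (12) to $p+K$. This gives
$$S_Q\succeq(1-\kappa\eta)KM_0\succeq KM/2,$$
so all open pairs may be put in the first class.

Suppose now that $p>0$. The inequality $K_H\ge K$ forces $H\ge(2-\eta)K$. Choose $z\in Z$ with $(1-\eta)K\le z\le K$, so that $K_z\le\eta K$. Call an open pair quiet if $|\xi-z|\le z/2$ on $U$.

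For a quiet pair, $K/4\le\xi\le H-K/4$ on $U$. Thus $\xi$ agrees on $U$ with the polynomial $r$ of (1). Since also $0<p<H$, the summand of $S_Q$ agrees with a polynomial in $u$ of degree at most $nk$. So $S_Q$ is a fixed positive combination of its summands at the nodes. By the hypothesis on $\mathcal G_0$, each of these is a nonnegative combination of the basic functions (iv). This proves (ii).

If an open pair is not quiet, then $\|r-z\|_U>z/2$. By Markov's inequality, $|r-z|>z/4$ at no fewer than $\lfloor w/(4n^2)\rfloor\ge w/(8n^2)$ points of $U$. At these points $|\xi-z|\ge z/4$, and therefore
$$z^2w\le256n^2B_z.$$
With (10) this gives $zM_z\le46nB_z$. Since $M\le M_z+2zw$, it also gives $zM\le558n^2B_z$.

Hence the expression whose positive part is the basic function (iii), with $a=0$, is nonnegative on these pairs. Finally, $\kappa K_z\le2\kappa\eta z\le z/(92n)$. By (11) and (12),
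$$S_Q\succeq B_z-\frac{zM_z}{92n}\succeq\frac{zM}{1116n^2}\succeq\frac{KM}\Theta.\qquad\text{Q.E.D.}$$

## 4. Proof of Theorem 1

Let $\mathcal E$ be a linear functional on $\mathbb R^W$ that is nonnegative on $\mathcal G$. By Farkas' lemma, it suffices to prove $\mathcal ES_p\ge0$.

*Step 1. The tree.* Take the whole grid as root. A cell of the tree is a *leaf* if it is flat or a single point. Otherwise it is *inner*, and its children are its $2^b$ subcells of depth greater by $b$.

Suppose $J$ is not flat. Then for some knot $a$ and some $t$ in the interval of $J$,
$$|J|\,|p'(t)|>\eta|p(t)-a|.$$
So $p-a$ has a zero within distance $n|J|/\eta$ of $t$. There are at most $2n$ such zeros, so at most $\nu$ cells of each depth are inner. The tree thus has at most $\nu L$ inner cells, and at most $1+\nu L2^b$ cells in all.

If $J$ is an inner child of $I$, Markov's inequality bounds the oscillation of $p$ on $J$ by $2n^22^{-b}K(I)$. Therefore
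$$K(J)\le\theta K(I).\tag{13}$$

A modulus separates the tree if it divides none of a certain collection of at most $L(1+\nu L2^b)^2$ positive integers less than $2^L$. Each has fewer than $L$ prime factors, so some prime $R\le\Gamma$ separates the tree. Fix it.

To the root we attach the empty sieve. For an inner cell $J$ with parent $I$, apply Lemma 1 to $I$ with $f=p$ and with $f=p-H$. Unite the two sieves, and add the *full tests* $\rho_\sigma=\rho_\sigma(J)$ for $\sigma=s(I)$ and $\sigma=s(J)$. The resulting sieve $P_J$ is passed by $J$, and

$$\text{if a tree cell }Q\text{ with }s(Q)\le s(I)\text{ passes the tests of }P_J\text{ up to depth }s(Q),\text{ then }K(Q)\ge K(I)/e.\tag{14}$$

*Step 2. Expansion of $S_p$.* For each tree cell $Q$ we define four subsets of $\Omega_{s(Q)}$.

(i) If $Q$ is inner, $\operatorname{Out}(Q)$ consists of the pairs that are open for $Q$ and pass $P_Q$. If $Q$ is a leaf, it is empty.

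(ii) For the root, $\operatorname{In}(Q)=\Omega_0$. If $Q$ is a child of $I$, then $\operatorname{In}(Q)$ consists of the pairs $(\xi,U)$ such that, for some $(\xi,U')\in\operatorname{Out}(I)$, the cell $U$ has the same position in $U'$ as $Q$ has in $I$.

(iii) $\operatorname{Gain}(Q)$ is empty if $Q$ is a single point. Otherwise it consists of the pairs of $\operatorname{In}(Q)$ that are closed for $Q$, together with, if $Q$ is flat, the pairs of $\operatorname{In}(Q)$ in the first class of Lemma 3.

(iv) If $Q$ is inner, $\operatorname{Err}(Q)$ is the symmetric difference of $\operatorname{In}(Q)\setminus\operatorname{Gain}(Q)$ and $\operatorname{Out}(Q)$. If $Q$ is a leaf, it is empty.

All pairs in $\operatorname{Err}(Q)$ are open for $Q$, and this set is empty for the root.

A residue at one depth and the binary digits that follow determine the residues at the following depths. The full test at the parent therefore shows that, for $Q$ other than the root,
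$$\rho_\sigma(U)=\rho_\sigma(Q)\quad\text{if }(\xi,U)\in\operatorname{In}(Q)\text{ and }s(Q)-b\le\sigma\le s(Q).\tag{15}$$

For inner $I$, the function $\langle\operatorname{Out}(I),S_I\rangle$ is the sum of $\langle\operatorname{In}(Q),S_Q\rangle$ over the children $Q$. Telescoping gives
$$S_p=\sum_Q\big(\langle\operatorname{In}(Q),S_Q\rangle-\langle\operatorname{Out}(Q),S_Q\rangle\big).$$
Split each set into atoms and apply Lemmas 2 and 3. When $Q$ is a single point, $S_Q\succeq0$ by the hypothesis on $\mathcal G_0$. We obtain
$$\mathcal ES_p\ge\mathcal A/\Theta-\Theta\mathcal B,\tag{16}$$
where
$$\mathcal A=\sum_QK(Q)\,\mathcal E\langle\operatorname{Gain}(Q),M\rangle,\qquad\mathcal B=\sum_QK(Q)\,\mathcal E\langle\operatorname{Err}(Q),M\rangle.$$
Every term in these two sums is nonnegative. It remains to show that $\mathcal B\le\mathcal A/\Theta^2$.

*Step 3. Locating the errors.* Let $J$ be an inner child of $I$, and put $s=s(I)$. We regard a set of pairs of depth at most $s$ also as a subset of $\Omega_{s+b}$, by passing to subcells.

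Divide $\operatorname{Err}(J)$ into $E_0=\operatorname{Out}(J)\setminus\operatorname{In}(J)$ and the sets
$$E_\sigma=\{\text{pairs in }\operatorname{In}(J)\setminus\operatorname{Gain}(J)\text{ that first fail }P_J\text{ at depth }\sigma\}.$$
By (15), only $1\le\sigma<s$ can occur. So there are at most $L$ pieces.

Let $E$ be a nonempty piece. Let $\mathcal U$ be the set of tree cells $Q$ of depth at most $s$ such that $E$ meets $\operatorname{In}(Q')$ for every tree cell $Q'\supseteq Q$. We claim that
$$K(Q)\ge K(I)/e\quad\text{for all }Q\in\mathcal U,\tag{17}$$
$$E\cap\operatorname{Out}(Q)=\varnothing\quad\text{for all }Q\in\mathcal U\text{ of depth }s.\tag{18}$$

If $Q\in\mathcal U$ and $\sigma\le s(Q)$, then by (15) some pair in $E$ has the residue $\rho_\sigma(Q)$ at depth $\sigma$. Hence $Q$ satisfies every condition on $\rho_\sigma$ that holds throughout $E$.

Suppose $E=E_0$. All its pairs pass $P_J$, so (17) follows from (14). The full test at depth $s$ shows that a member of $\mathcal U$ of depth $s$ must be $I$. A pair in $E\cap\operatorname{Out}(I)$ would lie in $\operatorname{In}(J')$ for some child $J'$ of $I$. By (15) and the full test at depth $s+b$, we would have $J'=J$, contrary to the definition of $E_0$. This proves (18).

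Suppose $E=E_\sigma$ with $\sigma\ge1$. Then $I$ is not the root, and all pairs of $E$ pass $P_I$. Again a member of $\mathcal U$ of depth $s$ must be $I$. But $I$ passes the tests of $P_J$ at depth $\sigma$, whereas no pair of $E$ does. So $\mathcal U$ has no member of depth $s$, and (18) holds. Property (14) for $P_I$, together with the monotonicity of $K$, gives (17).

Next, no pair $(\xi,V)\in E$ lies inside a pair that is quiet for a leaf $Q\in\mathcal U$. Otherwise Lemma 3 would give $M(\xi,V)\ge K(Q)|V|/4$. But $(\xi,V)$ is open for $J$, so Lemma 2, (13) and (17) give
$$M(\xi,V)<64\kappa K(J)|V|\le64e\kappa\theta K(Q)|V|<K(Q)|V|/4.$$
A leaf in $\mathcal U$ is not a single point. Hence $E\cap\operatorname{In}(Q)\subset\operatorname{Gain}(Q)$ for every such leaf.

*Step 4. Absorbing the errors.* By (18) and the definition of $\mathcal U$, the following identity on $\Omega_{s+b}$ holds by telescoping:
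$$1_E=\sum_{Q\in\mathcal U}1_E\,\big(1_{\operatorname{In}(Q)}-1_{\operatorname{Out}(Q)}\big).$$
The term belonging to $Q$ is at most $1_{\operatorname{Gain}(Q)}+1_{\operatorname{Err}(Q)}$.

The difference between this bound and the term is a nonnegative function of at most 13 features. Three describe $\operatorname{In}(J)$, two describe $\operatorname{Out}(J)$, two truncations of $P_J$ locate the first failure, and six describe the sets belonging to $Q$. The inequality is therefore preserved when we multiply by $M$, sum over the cells of depth $s+b$, and apply $\mathcal E$.

By the basic functions (v), the resulting upper bound can only increase when each sum over cells of depth $s+b$ is replaced by the sum over the original cells of depth $s(Q)$. With (17), this yields
$$\mathcal E\langle E,M\rangle\le\sum_{Q\in\mathcal U}\big(\mathcal E\langle\operatorname{Gain}(Q),M\rangle+\mathcal E\langle\operatorname{Err}(Q),M\rangle\big)\le\frac{e(\mathcal A+\mathcal B)}{K(I)}.$$
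Multiply by $K(J)$ and use (13). Summing over at most $L$ pieces for each of at most $\nu L$ cells $J$ gives
$$\mathcal B\le e\nu L^2\theta(\mathcal A+\mathcal B)\le\frac{\mathcal A+\mathcal B}{2\Theta^2}.$$
Thus $\mathcal B\le\mathcal A/\Theta^2$, and (16) gives $\mathcal ES_p\ge0$. Q.E.D.

## 5. Discrete $L^1$ Approximation

For $H=1$ the hypothesis on $\mathcal G_0$ is trivial. This case gives an exact result, and it also supplies a set $\mathcal G_0$ for every other $H$.

**THEOREM 2.** *For every $N\ge1$, the function*
$$p\mapsto\sum_{t=0}^{N-1}|p(t)|$$
*on $\Pi_n$ has size at most $(n+\log N)^C$.*

*Proof.* Take $H=1$ and $\varphi(x)=x^2/2$ on $[0,1]$. Let $\mathcal G_0$ consist of the indicator functions of the two points $0$ and $1$.

The set $W$ contains every sequence of zeros and ones with at most $n$ changes. Indeed, if the changes occur between $t_i-1$ and $t_i$, take $r(t)=\pm\prod_i(2t-2t_i+1)$.

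For $y\in\{0,1\}$, we have $D(\lambda x,y)/\lambda\to x_+-xy$ as $\lambda\to\infty$. A finitely generated cone is closed. So Theorem 1 shows that, for every $p\in\Pi_n$, the function
$$\xi\mapsto\sum_tp(t)_+-\sum_tp(t)\xi(t)\tag{19}$$
belongs to $\operatorname{cone}\mathcal G$.

The function (19) vanishes when $\xi$ is the indicator of $\{p>0\}$. This sequence has at most $n$ changes, since on the grid it is the sign pattern of $p-\delta$ for small $\delta>0$. Therefore the construction (2), with $Y_\xi(p)=\sum_tp(t)\xi(t)$, represents $\sum_tp(t)_+$ exactly. The identity $|x|=2x_+-x$ completes the proof. Q.E.D.

Since $p\ge0$ on the grid exactly when $\sum_t|p(t)|\le\sum_tp(t)$, a polynomial inequality on $N$ equally spaced points also defines a polyhedron of size at most $(n+\log N)^C$. By linear programming duality, Theorem 2 gives a bound of the same form for the cyclic zonotope $\sum_t[-v_t,v_t]$, where $v_t=(1,t,\dots,t^n)$. The lower bound in [6] for polygons inscribed in a parabola shows that equal spacing cannot be replaced by arbitrary spacing, even for $n=2$.

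**LEMMA 4.** *For every elementary integrand with $H\le2^L$, the hypothesis of Theorem 1 holds with $|\mathcal G_0|\le(kL)^C$.*

*Proof.* Apply the preceding proof with degree $k$ and the grid $\{0,\dots,H\}$. Restrict the members of $\mathcal G$ to the sequences that are indicators of a single point $y$. This gives at most $(kL)^C$ nonnegative functions of $y$.

If $f\in\Pi_k$ is nonnegative on the grid, then (19) with $p=-f$ becomes $f(y)$. So $f$ lies in the cone of these functions. On $[0,H]$, the function $D(x,\cdot)$ is such a polynomial. Q.E.D.

## 6. Convex Integrands and $L^q$ Approximation

**THEOREM 3.** *Let $\psi$ be a continuous convex function on $[-1,1]$, with $|\psi'|\le1$, consisting of at most $m$ polynomial pieces of degree at most $k$. There is a convex function $G$ on $\Pi_n$, of size at most $(n+m+k+\log(1/\varepsilon))^C$, such that*
$$\Big|G(p)-\int_0^1\psi(p(t))\,dt\Big|\le\varepsilon\qquad\text{whenever }\|p\|_\infty\le1.$$

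*Proof.* It suffices to obtain an error of $O(\varepsilon)$. Take $N=\lceil2n^2/\varepsilon\rceil$. By Markov's inequality, the integral differs by at most $\varepsilon$ from
$$\frac1N\sum_{t=0}^{N-1}\psi(p(t/N)).$$

Up to an affine function, $\psi(x)=\int(x-y)_+\,d\omega(y)$. Here $\omega=\psi''$ is a nonnegative measure of mass at most 2. It consists of fewer than $m$ point masses and a polynomial density $\varrho$ on each piece.

Bisect each piece on which $\varrho\not\equiv0$ repeatedly. Stop at an interval when its length is at most $\varepsilon$, or when $\max\varrho\le2\min\varrho$ on it. An interval of length $h$ that is bisected lies within distance $2kh$ of a complex zero of $\varrho$, as one sees from $\varrho'/\varrho$. So $O(mk^2\log(1/\varepsilon))$ intervals result.

On each interval of length at most $\varepsilon$, move the mass of the density to one point. This changes $\psi$ by at most $2\varepsilon$. The contribution of each point mass to the sum is represented exactly by Theorem 2.

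Consider a remaining interval $[\alpha,\alpha+h]$, on which $0<\varrho_0\le\varrho\le2\varrho_0$. Its contribution to $\psi(x)$ is
$$\varrho_0(h/H)^2\,\varphi\big(H(x-\alpha)/h\big),$$
where $\varphi$ is an elementary integrand. We take $H=\lceil(n+1)N^n/\varepsilon\rceil$. Apply Lemma 4, Theorem 1 and (2), and substitute the polynomial
$$P(t)=H\big(p(t/N)-\alpha\big)/h.$$

Rounding the coefficients of $P$ gives a polynomial $r$ with integer coefficients such that $|P-r|\le(n+1)N^n\le\varepsilon H$ on the grid. For the corresponding $\xi\in W$, the tangents to $\varphi$ at $\xi(t)$ and at $r(t)$ coincide. Hence
$$D(P(t),\xi(t))\le|P(t)-r(t)|^2\le\varepsilon^2H^2.$$
By (3), the error in the contribution of this interval to the normalized sum is at most $\varrho_0h^2\varepsilon^2$. Since $\sum\varrho_0h\le2$ and $h\le2$, these errors total at most $4\varepsilon^2$.

Let $G$ be the sum of all the contributions. Since $\log H=O(n\log(n/\varepsilon))$, its size is as stated. Q.E.D.

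Other bounds on $\psi'$ or on $\|p\|_\infty$ can be handled by rescaling, and they enter the size only through their logarithms. This is what makes the next bound uniform in $q$.

**THEOREM 4.** *There is an absolute constant $C$ such that, for every $1\le q\le\infty$, $n\ge2$ and $0<\varepsilon\le1/2$, there is a convex function $F_q$ on $\Pi_n$, of size at most $(n+\log(1/\varepsilon))^C$, with*
$$\|p\|_q\le F_q(p)\le(1+\varepsilon)\|p\|_q\qquad\text{for all }p\in\Pi_n.$$

*Proof.* Applying Markov's inequality near a point where $|p|$ is largest gives
$$\|p\|_\infty^q\le A\|p\|_q^q,\qquad A=2n^2(q+1).\tag{20}$$
For $q_0=(10n/\varepsilon)^2$ and $q\ge q_0$, it follows that
$$\|p\|_{q_0}\le\|p\|_q\le(1+\varepsilon/3)\|p\|_{q_0}.$$
It is therefore enough to treat finite $q$ and prove the bound $(n+\log(q/\varepsilon))^C$.

We first approximate $\psi_q(x)=|x|^q/q$ on $[-1,1]$. Given $0<\delta\le1/2$, put
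$$x_0=\delta^{1/q},\qquad x_{i+1}=\min\{1,\ x_i(1+1/(4q))\}.$$
These points divide $[x_0,1]$ into $O(\log(1/\delta))$ intervals. On the $i$th interval,
$$\psi_q''(x)=\psi_q''(x_i)\sum_{j\ge0}\binom{q-2}j(x/x_i-1)^j.$$
Since $\big|\binom{q-2}j\big|\le q^j$ for $q\ge1$, the $j$th term of the sum is at most $4^{-j}$ in absolute value. Truncation after $O(\log(1/\delta))$ terms therefore gives a nonnegative polynomial that differs from $\psi_q''$ by at most $\delta\psi_q''$.

Let $\psi$ be the continuous even function defined as follows. It equals $\psi_q(x_0)$ on $[-x_0,x_0]$ and has right derivative $\psi_q'(x_0)$ at $x_0$. On $(x_0,1]$ it is continuously differentiable, and its second derivative is given by these truncations. Then $\psi$ is convex, $|\psi-\psi_q|\le\delta$ and $|\psi'|\le2$.

Put $a=(2A)^{1/q}$, so that $\|p\|_q^q=2Aq\int_0^1\psi_q(p/a)\,dt$. Apply Theorem 3 to $\psi/2$ with accuracy $\delta=\varepsilon/(12Aq)$. After rescaling, we obtain a function $G$ of the required size with
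$$\big|G(p)-\|p\|_q^q\big|\le\varepsilon/2\qquad\text{whenever }\|p\|_\infty\le a.$$

Take $N=\lceil2qn^2\rceil$ and define
$$\mathcal V=\{p:\ G(p)\le1+\varepsilon/2,\ \ |p(t/N)|\le A^{1/q}\text{ for }t=0,\dots,N\}.$$
By Section 5, this polyhedron has the required size. By (20), it contains the unit ball of $\|\cdot\|_q$.

Conversely, if $p\in\mathcal V$, Markov's inequality gives
$$\|p\|_\infty\le\frac{A^{1/q}}{1-1/(2q)}\le a.$$
Hence $\|p\|_q^q\le1+\varepsilon$. We may therefore take $F_q$ to be $1+\varepsilon$ times the gauge of $\mathcal V$. Q.E.D.

For $q=2$, a constant multiple of $n\log(1/\varepsilon)$ inequalities is necessary [2]. The form of the bound in Theorem 4 is thus best possible, apart from the value of $C$.

## 7. Constrained Approximation

We return to problem (P). The hypothesis below is a quantitative form of the interior point condition of [8]. It allows the constraints to be met exactly, at every point of the interval.

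**THEOREM 5.** *Let $1\le q\le\infty$. Suppose that some $\tilde p\in\Pi_n$ satisfies* (b) *and, for some $\gamma>0$,*
$$l_i+\gamma\le\tilde p^{(j_i)}\le u_i-\gamma\quad\text{on }[0,1],\qquad i=1,\dots,m.$$
*Let $\chi\ge1$ satisfy $\|u_i-l_i\|_\infty\le\chi\gamma$ for all $i$, and let $E^*$ be the optimal value of* (P). *Then there is a linear program with at most*
$$m'+(m+1)(n+\log(\chi/\varepsilon))^C$$
*inequalities, each of whose optimal solutions gives a polynomial $p$ that is feasible for* (P) *and satisfies*
$$\|f-p\|_q\le E^*+\varepsilon\|f-\tilde p\|_q.$$

*Proof.* Put $\delta=\varepsilon/3$ and $N=\lceil2n^2\chi/\delta\rceil$. Take $F_q$ from Theorem 4 with accuracy $\delta$. Minimize $F_q(f-p)$ subject to (b) and to
$$l_i+\delta\gamma\le p^{(j_i)}\le u_i-\delta\gamma\quad\text{at the points }t/N,\quad t=0,\dots,N.\tag{21}$$
Theorems 2 and 4 give the stated size.

Let $p$ satisfy (21), and let $g$ be $p^{(j_i)}-l_i$ or $u_i-p^{(j_i)}$. On the grid, $\delta\gamma\le g\le\chi\gamma$. Markov's inequality gives first $\|g\|_\infty\le2\chi\gamma$, and then
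$$g\ge\delta\gamma-2n^2\chi\gamma/N\ge0\quad\text{on }[0,1].$$
So every feasible point of the linear program is feasible for (P).

If $p^*$ solves (P), then $(1-\delta)p^*+\delta\tilde p$ satisfies (b) and (21). The linear program therefore has an optimal solution, and every optimal solution satisfies
$$\|f-p\|_q\le(1+\delta)\big(E^*+\delta\|f-\tilde p\|_q\big)\le E^*+\varepsilon\|f-\tilde p\|_q,$$
because $E^*\le\|f-\tilde p\|_q$. Q.E.D.

Theorem 4 also applies to the vector-valued and nonstandard objectives of [8] that are built from norms of the error and its derivatives, with polynomial weights. Each norm is replaced by the corresponding $F_q$, and the exponents may differ from one component to another. Each component changes by a factor of at most $1+\varepsilon$, and so do their sum and their maximum.

Analytic functions can be treated through their polynomial approximations. Let $V$ be a fixed finite-dimensional space of real functions analytic on $[0,1]$. Bernstein's theorem on geometric convergence, applied to a basis, gives a linear map $\pi:V\to\Pi_n$ with $n=O_V(\log(1/\varepsilon))$ and $\|v-\pi v\|_\infty\le\varepsilon\|v\|_1$. Composing $F_q$ with $\pi$ and rescaling shows that every $L^q$ norm on $V$ is given within a factor $1+\varepsilon$ by a function of size $O_V(\log^C(1/\varepsilon))$. The exponent $C$ does not depend on $V$ or $q$.

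## 8. Conclusions

For real polynomial data in one variable, and under an interior point condition, constrained $L^q$ approximation can be expressed by an ordinary linear program. Its size is polynomial in the degree, the number of constraints, $\log\chi$, and the number of correct digits required. One construction covers the $L^1$ norm, the Chebyshev norm and every norm between them.

Two questions remain open. The first is the least admissible value of $C$, which the proof makes no attempt to control. The second is whether the programs can be constructed in polynomial time. The generators in Section 3 are explicit, but we have not shown how to select efficiently an independent subsystem of the equations in (2).
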